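# Sum Fusion Is Universal: A Cut-Set Characterization of Over-the-Air Aggregation for Vertical Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated edge learning (VFEEL), $K$ devices sense different views of one target, and the edge server predicts from the sum of their embeddings, obtained by over-the-air computation (AirComp). The channel dictates the sum, which raises the question of which tasks it can serve. A short sum lets every group of devices compress its views into a few bits. We prove a converse for arbitrary functions, with no algebraic, symmetry or smoothness assumption. If every group can compress its views into $c$ bits without changing the output, then the task can be computed over the Gaussian multiple-access channel with feedback in $\mathrm{poly}(c,\log K)$ channel uses, for every input, at fixed signal-to-noise ratio. The result extends to approximate compression. Consequently, the cut-set bound determines the cost of fusing an arbitrary set of participating devices up to a polynomial. If the views are conditionally independent given one of $M$ scenes, a single sum of embeddings of dimension $M\cdot\mathrm{poly}(c,\log K,\log(M/\delta))$ suffices for error probability $\delta$, without feedback. The linear dependence on $M$ is necessary up to logarithms.

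## I. Introduction

Edge perception networks combine the views of many sensing devices into one decision. Uploading the views separately takes a number of channel uses proportional to the number of devices. The VFEEL framework of Cao *et al.* [1] avoids this cost by using models of the form

$$f(x_1,\dots,x_K)=\psi_0\Big(\sum_{k=1}^K\psi_k(x_k)\Big),\qquad \psi_k(x_k)\in\mathbb R^d. \tag{1}$$

The channel performs the addition, so the latency is set by the embedding dimension $d$.

This helps only when $d$ is small. Concatenation is itself a sum, so every task has the form (1) with $d$ proportional to $K$. Many tasks are instead described by maxima, rankings, subspaces or learned nonlinear merges. The analysis in [1] takes the form (1) as given and does not address which tasks admit it.

One necessary property is easy to see. Under (1), any group of devices affects the output only through its $d$-dimensional partial sum, so every group has a short summary. Having short summaries looks much weaker than (1), because a summary may process the group's views jointly, and different groups may use unrelated encodings. We show that short summaries are nevertheless enough.

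### A. Related Work

Computation over multiple-access channels was developed in [2] for functions matched to the channel. Nomographic representations extend it to all continuous functions, but use $2K+1$ sums in general [3]. Constellation design handles arbitrary finite functions by separating their outputs at the receiver [4], which can require power exponential in $K$. Limits of continuous encoders were studied recently in [5]. Efficient schemes are known for particular classes, including symmetric functions through histograms [6], type-threshold functions through interaction [7], and max-pooling [8]. A histogram costs one sum per alphabet symbol, which is exponential in the length of a view.

Compressibility across cuts appears in network computing as divisibility [9] and footprint size [10]. The resulting cut-set bound is tight on trees, whose relays may compute arbitrary functions [10]. In AirComp there are no relays, and the only joint operation is addition. Cut arguments can also fail: for randomized multiparty communication they may be exponentially loose [11].

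The closest structural results show that turnstile streaming algorithms can be replaced by linear sketches [12]–[14]. There the target is already a function of a sum in a given abelian group, and updates can be repeated and undone. Here no group is given, and each device contributes one symbol. A classical analogue is Gorman's theorem [15] that a continuous, completely separable preference has an additive utility. It concerns one-dimensional ordered summaries. We know of no earlier bound on AirComp cost that is polynomial in the cut-set quantity and $\log K$ for general functions.

Our proofs borrow several tools: Steinitz reordering [16], used much as in integer programming [17]; the pigeonhole and entropy arguments surrounding Chang's lemma [18]; conditioning to remove correlations [19]; reweighting [20], [21]; and the augmented-index argument [22].

### B. Contribution

Let $c$ be the number of bits that the worst group needs to summarize its views. The notation $\tilde O$ hides powers of $\log K$ and $\log c$.

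- **Additive Structure from Compressibility:** We show how a few devices can act as reversible integer counters, so that changes at all other devices matter only through a sum of short integer vectors (Lemmas 1–3).

- **Universal Aggregation with Feedback:** Every task can be computed from $\tilde O(c^4)$ sums of bits, or $\tilde O(c^3)$ for bounded alphabets, in $O(\log^2K)$ rounds (Theorem 1).

- **Cut-Set Characterization:** Fusing an arbitrary set of participating devices requires order $c/\log K$ channel uses. Hence polylogarithmic latency is possible exactly when $c$ is polylogarithmic (Theorem 2).

- **Universality of One-Shot Sum Fusion:** For conditionally independent views, the architecture (1) itself suffices (Theorem 3). For general views, feedback can reduce the cost exponentially (Proposition 1).

## II. System Model

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. We write $\log$ for the base-2 logarithm. All constants in $O(\cdot)$ are absolute.

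### A. Fusion Task and Cut Entropy

Device $k$ senses a view $x_k$ in a finite set $\mathcal X_k$, which may be arbitrarily large. The view includes any sensing noise and clutter. Write $\mathcal X_S=\prod_{k\in S}\mathcal X_k$.

A task is a map $f:\mathcal X_{\mathcal K}\to\mathcal Y$ known to all parties, where $\mathcal Y$ carries a pseudometric $\rho$. For $S\subseteq\mathcal K$ and $u,u'\in\mathcal X_S$, define

$$\rho_S(u,u')=\max_{w\in\mathcal X_{\mathcal K\setminus S}}\rho\big(f(u,w),f(u',w)\big).$$

**Definition 1 (Cut Entropy).** For $\varepsilon\ge0$, let $W_S$ be the least number of cells in a partition of $\mathcal X_S$ into sets of $\rho_S$-diameter at most $\varepsilon$. The cut entropy of $f$ is $c_\varepsilon=\max_S\log W_S$.

When $\rho$ is a metric, $2^{c_0}$ is the largest footprint size of [10].

Throughout, fix $\varepsilon\ge0$ and put $c=\max\{1,\lceil c_\varepsilon\rceil\}$. For each $S$, fix a map $q_S:\mathcal X_S\to\{1,\dots,2^c\}$ whose cells have diameter at most $\varepsilon$. No consistency between these maps is assumed.

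Each device can replace its view by a fixed representative of its cell under $q_{\{k\}}$. This changes $f$ by at most $K\varepsilon$ and does not increase the cut entropy. We therefore assume

$$|\mathcal X_k|\le2^b\quad\text{for an integer }1\le b\le c,$$

and include the term $K\varepsilon$ in the final error bounds.

### B. Aggregation via Over-the-Air Computation

After phase compensation and noise normalization, the server receives

$$y_i=\sum_{k\in\mathcal K}h_ks_{k,i}+\zeta_i,\qquad s_{k,i}^2\le P_k,$$

in channel use $i$. The gains $h_k>0$ are known, and the $\zeta_i$ are independent standard Gaussians. Put

$$\gamma=\min_kh_k^2P_k,\qquad \Gamma=\Big(\sum_kh_k\sqrt{P_k}\Big)^2.$$

A scheme *with feedback* may use shared randomness and an error-free downlink. Our scheme uses the downlink only to echo decoded sums.

In a *count*, each device computes one bit from its view and the public information, and the server learns the number of ones. To implement it, the devices send their bits with received amplitude $\sqrt\gamma$ and repeat them $m$ times. The server averages, rescales and rounds, and errs with probability at most $2e^{-\gamma m/8}$. Thus $Q$ adaptive counts are all correct with probability at least $1-\delta$ using

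$$Q\,\big\lceil 8\gamma^{-1}\ln(2Q/\delta)\big\rceil \tag{2}$$

channel uses.

### C. Fusion under Partial Participation

Because of scheduling or outages, only a set $S$ of devices may be available, with the others reporting later. The server must then obtain from $S$ everything that the task could need. Formally, it must output $\hat u\in\mathcal X_S$ such that $\rho_S(\hat u,x_S)\le\varepsilon$ with probability at least $3/4$, for every $x_S$.

Let $N^\star(\varepsilon)$ be the least number of channel uses with which this is possible for every $S$. Feedback is allowed, and the scheme may depend on $S$.

## III. Structural Analysis of Compressible Tasks

This section gives a condition under which two inputs with equal sums of local vectors have nearly equal outputs.

### A. Basic Definitions

Write $u\approx u'$ if $u,u'\in\mathcal X_S$ and $\rho_S(u,u')\le\varepsilon$. This relation is symmetric, and it is preserved when the same additional coordinates are appended to both sides. Replacing $u$ by $u'$ inside a full input is a *move*. A move changes $f$ by at most $\varepsilon$.

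A *switch* is a triple $e=(k;a,a')$ with $a,a'\in\mathcal X_k$, possibly equal. Let $E$ be a family of switches on distinct devices. For $\sigma\in\{0,1\}^E$, the assignment $E[\sigma]$ gives each of these devices its first symbol where $\sigma$ is 0 and its second where $\sigma$ is 1.

**Definition 2 (Span).** The family $E$ *spans* a switch $(k;a,a')$ on another device if there are $\sigma,\sigma'\in\{0,1\}^E$ with

$$(a,E[\sigma])\approx(a',E[\sigma']). \tag{3}$$

We call $\sigma'-\sigma$ a *displacement* of the switch.

The negative of a displacement is a displacement of $(k;a',a)$. Spanning is preserved when $E$ is enlarged, with displacements padded by zeros.

**Definition 3 (Catalyst).** An assignment $u\in\mathcal X_C$ with $k\notin C$ is a *catalyst* for $(k;a,a')$ if there are $u^+,u^-\in\mathcal X_C$ with

$$(a,u)\approx(a',u^+),\qquad (a',u)\approx(a,u^-). \tag{4}$$

A catalyst can thus compensate for a change of device $k$ in either direction.

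### B. Existence of Spans and Catalysts

**Lemma 1 (Few Switches Are Unspanned).** In any family of switches on distinct devices, at most $c$ members are not spanned by the remaining members.

*Proof:* The proof is in Appendix A.

**Lemma 2 (Independent Views Are Catalysts).** Let $(X_k)_{k\in S}$ be independent, and let $(X'_k)_{k\in S}$ be an independent copy. Then

$$\sum_{k\in S}\Pr\big[X_{S\setminus\{k\}}\text{ is not a catalyst for }(k;X_k,X'_k)\big]\le2c.$$

*Proof:* The proof is in Appendix B.

### C. From Equal Sums to Equal Outputs

**Lemma 3 (Exchange).** Let the inputs $x,x'$ agree on $A\subseteq\mathcal K$. Let $E$ consist of $D$ switches on distinct devices of $A$, on which $x$ equals $E[0]$. Suppose that:

1. Each switch of $E$ has $B\ge4D+4$ catalysts of the form $x_C$ with $C\subseteq A$. All these sets $C$ are pairwise disjoint and avoid the devices of $E$.
2. For each $k\notin A$, a chain of at most four switches leads from $x_k$ to $x'_k$. Each is spanned by a subfamily of $E$ with at most $t$ members, and their displacements add up to $w_k\in\mathbb Z^D$.
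3. $\sum_{k\notin A}w_k=0$.

Then $\rho(f(x),f(x'))\le4K(2t+1)\varepsilon$.

*Proof:* The proof is in Appendix C.

**Remark 1.** The catalysts of a switch act as an integer counter. The proof changes the devices outside $A$ one at a time and records each displacement in the counters. In a suitable order the counters stay of size $O(D)$, however large $K$ is. A small set $A$ can therefore certify an additive representation for the whole network.

## IV. Universal Aggregation with Feedback

The server does not know in advance which switches and catalysts suit the current input. It finds them by reading the views of a few sampled devices. In this section, set

$$t=42c,\qquad R=\lceil3\log(8K)\rceil,\qquad B=4Rt+4.$$

### A. Learning Switches from a Sample

A *gadget* on a set $U$ of devices with known views $x_U$ consists of:

- at most $t$ switches $(j;x_j,a'_j)$ on distinct devices of $U$;
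- for each switch, $B$ catalysts $x_C$ with $C\subseteq U$, where all the sets $C$ are pairwise disjoint and avoid the switch devices;
- a reference symbol $z_k\in\mathcal X_k$ for every $k\notin U$.

The gadget *covers* a pair $(k,a)$ with $k\notin U$ if its switches span $(k;a,z_k)$.

**Lemma 4 (A Sample Covers Most Devices).** There are an integer $n=O(c^3\log K)$ and a randomized rule that builds a gadget from any ordered list of $n$ distinct devices and their views, with the following property. Let $x$ be any input, and let $V\subseteq\mathcal K$ with $|V|>n$. Draw $(k_1,\dots,k_{n+1})$ uniformly without replacement from $V$. Then the gadget built from $k_1,\dots,k_n$ covers $(k_{n+1},x_{k_{n+1}})$ with probability at least $5/6$.

*Proof:* The proof is in Appendix D.

### B. Overall Algorithm

Algorithm 1 repeats Lemma 4, giving more weight to devices that were missed. Everything the server reads is echoed, so the gadgets are public.

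---

**Algorithm 1 for Computing $f$ from Counts**

1. Mark all devices unread and set $m_k=0$.
2. For stages $r=1,\dots,R$:
   - a) Draw $6n$ unread devices independently, with probabilities proportional to $4^{m_k}$, and then read their views. If no unread device remains, output $f(x)$.
   - b) If at least $n$ distinct devices were drawn, apply Lemma 4 to a uniformly random ordered list of $n$ of them. Denote the reference symbols by $z_k^r$. Otherwise this stage covers nothing.
   - c) Every unread device whose pair $(k,x_k)$ is not covered increases $m_k$ by one.
3. For unread $k$, let $G_k$ be the set of symbols $a$ such that $(k,a)$ is covered in more than $R/2$ stages. If some unread device has $x_k\notin G_k$, declare failure.
4. Publicly fix $a_k^0\in G_k$. For each $a\in G_k$, fix a stage $r$ covering both $(k,a)$ and $(k,a_k^0)$. Let $v_k(a)$ be the sum of fixed displacements of $(k;a,z_k^r)$ and $(k;z_k^r,a_k^0)$, indexed by the switches of all stages. Aggregate $\sum_{k\text{ unread}}v_k(x_k)$.
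5. Output $f(x')$ for any $x'$ that matches the views read, has $x'_k\in G_k$ for all unread $k$, and gives the same aggregate.

---

**Theorem 1 (Universality with Feedback).** For every task $f$ and every $\varepsilon\ge0$, Algorithm 1 can be run with

$$Q=O\big(c^3(b+\log K)\log^2K\big) \tag{5}$$

counts in $O(\log^2K)$ rounds. For every input $x$, it declares failure with probability at most $1/8$. Otherwise its output is within $341cK\varepsilon$ of $f(x)$.

*Proof:* The proof is in Appendix E.

**Remark 2.** For $\varepsilon=0$ and correct counts, the algorithm never returns a wrong value. Repeating it $O(\log(1/\delta))$ times reduces the failure probability to $\delta$, and (2) accounts for channel noise. The guarantee holds for each input, so the views and their sensing noises may be arbitrarily correlated.

### C. Tightness of the Cut-Set Bound

**Theorem 2 (Cut-Set Characterization).** With $Q$ as in (5),

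$$N^\star(\varepsilon)\ge\frac{3c_{4\varepsilon}-4}{2\log(1+\Gamma)},\qquad N^\star(341cK\varepsilon)=O\big(Q(1+\gamma^{-1}\log Q)\big).$$

Moreover, suppose that deterministic encoders without feedback let the server find $f(x)$ within $\varepsilon$ in $N$ channel uses, with probability at least $3/4$ for every $x$. Then

$$c_{4\varepsilon}\le N\log\big(1+2\sqrt{N\Gamma}\big). \tag{6}$$

*Proof:* The proof is in Appendix F.

**Remark 3.** Let all $h_k^2P_k$ lie between two positive constants, so that $\Gamma=O(K^2)$. Then $N^\star(0)$ is polylogarithmic in $K$ if and only if $c_0$ is. Likewise, $N^\star(\varepsilon)$ is polylogarithmic at every inverse-polynomial accuracy if and only if $c_\varepsilon$ is.

The lower bounds concern partial participation and deterministic one-shot schemes. If all devices are present, feedback is available and only the value $f(x)$ is wanted, some tasks cost much less than their cut entropy. An example is the task of returning the view to which device 1 points.

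## V. One-Shot Sum Fusion

We now return to the architecture (1), with fixed embeddings and no feedback.

**Assumption 1 (Conditionally Independent Views).** The law of $x$ is a mixture of $M$ known product distributions. The mixture component, called the scene, is not observed.

This holds, for example, when a target in one of $M$ states is observed through independent sensing noises. The task $f$ is still arbitrary and need not be a function of the scene.

**Theorem 3 (Universality of Sum Fusion).** Under Assumption 1, for every task $f$, every $\varepsilon\ge0$ and every $\delta\in(0,1/2]$, there are deterministic embeddings $\psi_k:\mathcal X_k\to\{0,1\}^d$ and a map $\psi_0$ with

$$d=O\Big(M\,(b+\log K)\big(c^4\log^3K+c^2\log K\,\log(M/\delta)\big)\Big)$$

such that, with probability at least $1-\delta$,

$$\rho\Big(\psi_0\Big(\sum_k\psi_k(x_k)\Big),f(x)\Big)\le O(cK\log K)\,\varepsilon.$$

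*Proof:* The proof is in Appendix G.

The sum consists of $d$ simultaneous counts, so (2) again handles channel noise. The next result shows that the factor $M$ cannot be removed.

**Proposition 1 (Necessity of Scenes or Feedback).** Let $\mathcal X_k=\{0,+1,-1\}$, and let $f(x)$ be the first nonzero entry of $x$, or 0 if there is none. Then $c_0\le\log(2K+1)$. For each $M\le K$, there is a mixture of $M$ product distributions under which every scheme without feedback and with error probability at most $\delta\le1/2$ needs

$$N\ge\frac{2M(1-H_2(\delta))}{\log(1+\Gamma)}$$

channel uses. Here $H_2$ is the binary entropy, and the scheme may be randomized.

*Proof:* The proof is in Appendix H.

**Remark 4.** At fixed signal-to-noise ratio, taking $M=K$ gives a task that costs $\Omega(K/\log K)$ without feedback and $\mathrm{polylog}\,K$ with it. Thus the feedback in Theorem 1 and a restriction on the views in Theorem 3 are both needed.

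## VI. Examples

The costs below are at fixed signal-to-noise ratio and constant error probability.

- **Arbitrary pooling:** Let $f=g(\phi_1(x_1)*\cdots*\phi_K(x_K))$, where $*$ is any commutative and associative operation on $p$-bit embeddings. Then $c_0\le p$. Separate uploading takes $Kp$ counts, and a histogram takes $2^p$. Theorem 1 takes $\tilde O(p^4)$.

- **Divisible functions:** A divisible function [9], [10] with at most $2^p$ values has $c_0\le p$. Every such function is therefore computable in $\tilde O(p^4)$ channel uses without relays.

- **Real-valued bottlenecks:** Suppose that for every $S$ one can write $f(x)=g_S(\phi_S(x_S),x_{\mathcal K\setminus S})$. Here $\phi_S$ takes values in $[0,1]^p$, and $g_S$ is $\Lambda$-Lipschitz in its first argument for the maximum norm. Then $c_\varepsilon\le p\log\lceil\Lambda/\varepsilon\rceil$. For a target accuracy $0<\alpha\le\Lambda$, take $\varepsilon=\Lambda(\alpha/(C_0pK\Lambda))^2$ with a large absolute constant $C_0$. Theorem 1 gives accuracy $\alpha$ in $\mathrm{poly}(p,\log(K\Lambda/\alpha))$ channel uses.

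## VII. Conclusion

If every group of devices has a short summary for a task, then the task can be computed from few over-the-air sums. With feedback this holds for all inputs, and it makes the cut-set bound polynomially tight for fusion under partial participation. For conditionally independent views with few scenes, one sum of fixed embeddings suffices.

These results concern communication. The embeddings and decoders are shown to exist, but we give no efficient procedure for training or evaluating them. We also do not claim that the exponents are optimal. Whether $\tilde O(c)$ counts always suffice remains open.

## Appendix

### A. Proof of Lemma 1

Let $F$ be the subfamily of members not spanned by the others, and let $S$ be its set of devices. Suppose $|F|>c$. Then there are distinct $\sigma,\sigma'\in\{0,1\}^F$ with $q_S(F[\sigma])=q_S(F[\sigma'])$, so $F[\sigma]\approx F[\sigma']$.

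After exchanging $\sigma$ and $\sigma'$ if necessary, some $e\in F$ has $\sigma_e=0$ and $\sigma'_e=1$. By (3), $F\setminus\{e\}$ spans $e$. Hence so do the remaining members of the whole family, a contradiction. ∎

### B. Proof of Lemma 2

Let $\mu_k$ be the law of $X_k$, and put $W=q_S(X_S)$. Let $F_k(W)$ be the set of symbols that occur in coordinate $k$ within the cell $q_S^{-1}(W)$. If $X'_k\in F_k(W)$, then $u^+$ in (4) exists.

A distribution supported on a set $F$ has divergence at least $-\ln\mu_k(F)$ from $\mu_k$. Therefore, in nats,

$$\Pr[X'_k\notin F_k(W)]=\mathbb E[1-\mu_k(F_k(W))]\le\mathbb E[-\ln\mu_k(F_k(W))]\le I(X_k;W).$$

Independence gives $\sum_kI(X_k;W)\le H(W)\le c$. Exchanging $X_k$ and $X'_k$ shows that $u^-$ fails to exist with the same probability as $u^+$. A union bound completes the proof. ∎

### C. Proof of Lemma 3

We use the Steinitz lemma [16]: for any norm on $\mathbb R^D$, finitely many vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $D$. Since $\|w_k\|_\infty\le4$, we can order the devices outside $A$ so that all partial sums of the $w_k$ have maximum norm at most $4D$.

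*Counters.* Consider a switch $(j;a,a')\in E$ with catalysts $u_1,\dots,u_B$. Say that its counter has value $i\in\{-B,\dots,B\}$ when the first $|i|$ catalysts are replaced by their versions $u^+$ (if $i>0$) or $u^-$ (if $i<0$), and the others are unchanged. For $-B\le i<B$, the transition

$$(\text{symbol }a,\ \text{counter }i)\ \longleftrightarrow\ (\text{symbol }a',\ \text{counter }i+1) \tag{7}$$

is one move. For $i\ge0$ it is the first relation in (4), applied to $u_{i+1}$. For $i<0$ it is the second relation, applied to $u_{|i|}$. Different counters use disjoint devices.

*One link of a chain.* Suppose that the switch devices are at $E[0]$, and that device $k\notin A$ is to change along a switch with witness $(\sigma,\sigma')$ in (3).

1. Use (7) to bring the switch devices to $E[\sigma]$. This adds $\sigma$ to the counters.
2. Apply the move (3). This changes device $k$ and leaves the switch devices at $E[\sigma']$.
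3. Use (7) to return them to $E[0]$. This subtracts $\sigma'$ from the counters.

This takes at most $2t+1$ moves and subtracts the displacement from the counters. Throughout the link, each counter stays within 1 of its starting value.

*All chains.* Start from $x$, where all counters are zero, and process the devices in the chosen order. The counters never exceed $4D+4\le B$ in absolute value, so every move is available. By condition 3 they end at zero. All of $A$ is then restored, and the input is $x'$. At most $4K(2t+1)$ moves were made. ∎

### D. Proof of Lemma 4

Put

$$L=2tB,\qquad \lambda=42^2(t+1)b,\qquad n=\lambda t+t+Lt.$$

Since $b\le c$, we have $n=O(c^3\log K)$. If $K\le n$, there is nothing to prove.

There are finitely many pairs $(V,x)$ and finitely many deterministic rules. By the minimax theorem, it suffices to construct a rule with failure probability at most $1/6$ for each fixed prior on $(V,x)$. Under such a prior, the pairs $\tau_i=(k_i,a_i)$ with $a_i=x_{k_i}$, $1\le i\le n+1$, are exchangeable.

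*Step 1: Removing correlations.* In nats, define

$$\eta_i=H(a_{i+1}\mid k_{i+1},\tau_1,\dots,\tau_i)\in[0,b].$$

Exchangeability makes $\eta_i$ nonincreasing. Hence some $r\in\{0,t,\dots,(\lambda-1)t\}$ satisfies $\eta_r-\eta_{r+t}\le b/\lambda$.

Let $\Pi=(\tau_1,\dots,\tau_r)$. Let $p_k$ be the law of $a_{r+1}$ given $\Pi$ and $k_{r+1}=k$, chosen arbitrarily where it is undefined.

Consider any set $I$ of $t+1$ indices greater than $r$. The chain rule gives

$$H(a_I\mid\Pi,k_I)\ge\sum_{i\in I}H(a_i\mid\Pi,k_i,\tau_{I\setminus\{i\}})=(t+1)\eta_{r+t}.$$

Also $\mathbb E[-\ln p_{k_i}(a_i)]=\eta_r$ for each $i\in I$. Therefore

$$\mathbb E\,\mathrm{KL}\Big(P_{a_I\mid\Pi,k_I}\,\Big\|\,\bigotimes_{i\in I}p_{k_i}\Big)\le(t+1)(\eta_r-\eta_{r+t})\le42^{-2}. \tag{8}$$

By Pinsker's inequality, replacing the conditional law of $a_I$ by this product changes the law of $(\Pi,k_I,a_I)$ by at most $1/42$ in total variation.

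*Step 2: The rule.* Given $\Pi$, draw $z_k\sim p_k$ independently for all $k$, using fresh randomness. For $i>r$, let $e_i=(k_i;a_i,z_{k_i})$.

Call $e_{r+1},\dots,e_{r+t}$ the candidates. Divide the next $Lt$ indices into $L$ blocks of size $t$. A candidate, or the test switch $e_{n+1}$, is *good* if the views of at least $L/2=tB$ blocks are catalysts for it.

The gadget consists of the good candidates, the references $z_k$, and $B$ catalyst blocks for each good candidate. These blocks can be chosen distinct greedily, since the total demand is at most $tB$.

*Step 3: The test switch is usually good.* Let $I$ consist of one block and the index $n+1$. Under the product law in (8), apply Lemma 2 conditionally on $(\Pi,k_I)$. Since $k_I$ is exchangeable given $\Pi$, the block fails to be a catalyst for $e_{n+1}$ with probability at most $2c/(t+1)\le2/42$.

Under the true law, this probability is at most $3/42$. By Markov's inequality, $e_{n+1}$ fails to be good with probability at most $6/42$.

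*Step 4: A good test switch is usually spanned.* Given $\Pi$ and the blocks, the candidates and the test switch are exchangeable. Apply Lemma 1 to the good ones among these $t+1$ switches. At most $c$ of them are not spanned by the other good ones. Hence $e_{n+1}$ is good but not spanned by the good candidates with probability at most $c/(t+1)\le1/42$.

The total failure probability is at most $7/42=1/6$. ∎

### E. Proof of Theorem 1

*One stage.* Fix $x$ and the history before a stage. Add a fictitious independent draw $k$ from the same distribution as the $6n$ real draws. We claim that $k$ remains unread and uncovered with probability at most $1/6$.

Condition on the multiset of all $6n+1$ draws, and let $V$ be its support. Device $k$ remains unread only if it occurs exactly once, in which case the real draws have support $V\setminus\{k\}$. Each device that occurs once is the fictitious draw with probability $1/(6n+1)$. The probability in question is therefore at most

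$$\frac1{6n+1}\sum_{k\in V}\Pr\big[\text{step 2b applied to }V\setminus\{k\}\text{ does not cover }(k,x_k)\big].$$

If $|V|\le n$, this is at most $n/(6n+1)$. If $|V|>n$, Lemma 4 bounds the sum by $|V|/6$. In both cases the claim follows.

*Failure probability.* Let $\Phi_r$ be the sum of $4^{m_k}$ over unread devices after stage $r$, with $\Phi_0=K$. By the claim,

$$\mathbb E[\Phi_r]\le\Big(1+\frac36\Big)\mathbb E[\Phi_{r-1}].$$

Failure requires an unread device with $m_k\ge R/2$, and hence $\Phi_R\ge2^R$. This has probability at most $K(3/4)^R\le K2^{-R/3}\le1/8$.

*Correctness.* Two sets of more than $R/2$ stages intersect, so step 4 is well defined. Step 5 has a solution, namely $x$. Let $x'$ be any solution, and let $A$ be the set of devices read.

Different stages read disjoint sets of devices. Their switches therefore form one family of size $D\le Rt$ that satisfies condition 1 of Lemma 3. For $k\notin A$, use the chain

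$$x_k\to z_k^r\to a_k^0\to z_k^{r'}\to x'_k,$$

where $r$ and $r'$ are the stages fixed for $x_k$ and $x'_k$. Its displacements add up to $v_k(x_k)-v_k(x'_k)$, and these vectors sum to zero over $k\notin A$.

Lemma 3 and the initial quantization bound the error by

$$\big(4(2t+1)+1\big)K\varepsilon\le341cK\varepsilon.$$

*Cost.* In each stage, $R+1$ counts give the number of unread devices with each value of $m_k$. For each draw, shared randomness selects a value of $m_k$ with the appropriate probability, and then a uniform rank among the unread devices with that value. Binary search finds this device with $\lceil\log K\rceil$ counts, and $b$ further counts read its view. The draws of a stage run in parallel.

Step 3 takes one count. Step 4 takes at most $4Rt$ counts, since $v_k(a)\in\{-2,\dots,2\}^D$. The total is $O(Rn(b+\log K))$ counts in $O(R\log K)$ rounds. ∎

### F. Proof of Theorem 2

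*Upper bound.* Apply Theorem 1 to the identity map from $\mathcal X_S$ to the pseudometric space $(\mathcal X_S,\rho_S)$. Its cut pseudometric for $T\subseteq S$ is exactly $\rho_T$, so its cut entropy is at most $c_\varepsilon$. The proof of Theorem 1 uses $K$ and $c$ only as upper bounds. Now apply (2) with $\delta=1/8$.

*Lower bound.* Choose $S$ attaining $c_{4\varepsilon}$. Let $\mathcal U\subseteq\mathcal X_S$ be a maximal set with pairwise distances greater than $2\varepsilon$. Assigning each point to a nearest element of $\mathcal U$ gives cells of diameter at most $4\varepsilon$. Hence $\log|\mathcal U|\ge c_{4\varepsilon}$.

Let $x_S$ be uniform on $\mathcal U$. A successful output identifies $x_S$. Each channel use carries at most $\frac12\log(1+\Gamma)$ bits, even with feedback, because $\mathbb E y_i^2\le1+\Gamma$ and the noise is fresh. Fano's inequality gives

$$\tfrac34c_{4\varepsilon}-1\le\tfrac N2\log(1+\Gamma).$$

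*Proof of (6).* For distinct $u,u'\in\mathcal U$, some $w$ satisfies $\rho(f(u,w),f(u',w))>2\varepsilon$. The two received laws must then have total variation distance at least $1/2$. By Pinsker's inequality, their means are at Euclidean distance at least 1.

The contribution of $w$ cancels in the difference of the means. The noiseless contributions of the elements of $\mathcal U$ are therefore 1-separated points in a ball of radius $\sqrt{N\Gamma}$ in $\mathbb R^N$. Comparing volumes gives $|\mathcal U|\le(1+2\sqrt{N\Gamma})^N$. ∎

### G. Proof of Theorem 3

First let $x$ have a product law $\bigotimes_k\mu_k$. In this proof, set

$$t=2c\lceil\log K\rceil,\qquad B=4t+4,\qquad J=\lceil\log(3/\delta)\rceil,\qquad L=2t(B+2)+16J.$$

The catalysts will not be read. We only need them to exist.

*Step 1: Blocks and references.* Assign the devices independently and uniformly to blocks $C_1,\dots,C_{2L}$. The first $L$ blocks form the half $\mathcal H_0$, and the others form $\mathcal H_1$. For a switch $e$ on device $k$, define

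$$\beta(e)=\frac1L\sum_{i=1}^{2L}\Pr_x\big[x_{C_i\setminus\{k\}}\text{ is not a catalyst for }e\big].$$

Let $\varphi_k(C)$ be the probability that $x_C$ is not a catalyst for $(k;a,a')$, where $a,a'\sim\mu_k$ are independent. Lemma 2 gives $\sum_{k\in C_i}\varphi_k(C_i\setminus\{k\})\le2c$. The event $k\in C_i$ has probability $1/(2L)$ and is independent of $C_i\setminus\{k\}$. Hence

$$\sum_{k\in\mathcal K}\mathbb E\,\varphi_k(C_i\setminus\{k\})\le4cL.$$

By averaging, we can fix the blocks and symbols $z_k$ so that $\sum_k\mathbb E_{a\sim\mu_k}\beta(k;z_k,a)\le8cL$.

Call $(k,a)$ *good* if $\beta(k;z_k,a)\le1/4$. Let $\theta_k$ be the probability that $(k,x_k)$ is not good. Markov's inequality gives $\sum_k\theta_k\le32cL$. Initialize

$$A=\{k:\theta_k>1/(2t)\},$$

so that $|A|\le64cLt$.

*Step 2: Spanning families.* We build families $E_1,\dots,E_J$ in turn, each starting empty. While building $E_j$, call $(k,a)$ *open* if it is good, $k\notin A$, and $E_j$ does not span $(k;z_k,a)$. Give this pair weight $\mu_k(a)$. The total open weight is initially at most $K$.

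If the open weight is positive, draw $2c$ open pairs independently in proportion to weight. Add all their devices to $A$. For each drawn pair whose device was drawn only once, add $(k;z_k,a)$ to $E_j$.

A further independent draw from the same distribution remains open with probability at most $c/(2c+1)$. To see this, consider those among all $2c+1$ draws that would remain open after processing the other $2c$. Their devices occur only once, and none of their switches is spanned by the others among them. By Lemma 1 there are at most $c$ of them, and exchangeability gives the bound.

Some outcome therefore halves the open weight. After at most $\lceil\log K\rceil$ such steps, the open weight is at most 1 and $|E_j|\le t$. The $J$ families use disjoint devices, each with $\theta_k\le1/(2t)$.

For $k$ outside the final set $A$, let $G_k$ contain the symbols $a$ for which every $E_j$ spans $(k;z_k,a)$. Fix corresponding displacements $v_k^j(a)$. For $k\in A$, put $G_k=\emptyset$.

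Call device $k$ *exceptional* if $x_k\notin G_k$. The expected number of exceptional devices is at most

$$\nu=64cLt+Jt+32cL+J.$$

Put $n_1=2\nu+J$.

*Step 3: Embeddings.* Assign a binary vector to each pair $(k,a)$ so that any set of at most $2n_1$ of them is linearly independent over $\mathbb F_2$. A greedy choice achieves this with length $O(n_1(b+\log K))$.

An exceptional device sends this vector in the first part of its embedding. A nonexceptional device sends $v_k^1(x_k),\dots,v_k^J(x_k)$ in a part reserved for its half, with separate bits for the entries $+1$ and $-1$. All other entries are zero. The dimension is $O(n_1(b+\log K)+Jt)$, where

$$n_1=O\big(c^4\log^3K+c^2\log K\,\log(1/\delta)\big).$$

*Step 4: Typical inputs.* Let $\mathcal T$ be the set of inputs with the following properties.

- (a) At most $n_1$ devices are exceptional.
- (b) For some $j$, the pair $(k,x_k)$ is good for every device $k$ of $E_j$.
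- (c) Let $k$ be a device of any $E_j$. Each half contains at least $L/2$ blocks for which $x_{C_i\setminus\{k\}}$ is a catalyst for the switch of $E_j$ at $k$. The same holds for $(k;z_k,x_k)$ if $(k,x_k)$ is good.

The number $Z$ of exceptional devices satisfies $\mathbb E\,2^Z\le e^\nu$. So (a) fails with probability at most $e^\nu2^{-n_1}\le2^{-J}$.

Each family meets the requirement in (b) with probability at least $1/2$, independently of the others. So (b) fails with probability at most $2^{-J}$.

For (c), condition on $x_k$. The blocks are independent, and the expected number of failures in each half is at most $L/4$. Hoeffding's inequality and a union bound over switches and halves give failure probability at most $4Jt\,e^{-L/8}$. This is at most $2^{-J}$, since $t\ge2$ and $L/8\ge t^2+2J$.

Thus $\Pr[x\in\mathcal T]\ge1-\delta$.

*Step 5: Decoding.* Let $x,x'\in\mathcal T$ have the same embedding sum. Reducing the first part modulo 2 and using (a) shows that they have the same exceptional devices, with the same views. In particular, they agree on $A$, so one index $j$ satisfies (b) for both.

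Let $x''$ equal $x'$ on $\mathcal H_0$ and $x$ on $\mathcal H_1$. Then $x$ and $x''$ differ only at nonexceptional devices of $\mathcal H_0$.

Discard the at most $t$ blocks of $\mathcal H_1$ that contain a device of $E_j$. Each switch named in (c) for this family retains at least $L/2-t\ge t(B+1)$ catalyst blocks. We can therefore greedily give each device $k$ of $E_j$ its own $B+1$ blocks: $B$ for its switch and one for $(k;z_k,x_k)$.

Use the latter blocks to move the devices of $E_j$ to their symbols $z_k$. This takes at most $t$ moves, made identically in $x$ and $x''$.

Now apply Lemma 3, with the agreement set consisting of $\mathcal H_1$ and the exceptional devices. The chains are $x_k\to z_k\to x'_k$, with total displacements $v_k^j(x'_k)-v_k^j(x_k)$. These sum to zero over the nonexceptional devices of $\mathcal H_0$. Hence

$$\rho(f(x),f(x''))\le\big(2t+4K(2t+1)\big)\varepsilon.$$

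The same argument, using the catalysts of $x'$ in $\mathcal H_0$, bounds $\rho(f(x''),f(x'))$.

Let $\psi_0$ return $f(x')$ for some $x'\in\mathcal T$ with the received sum, and an arbitrary value if there is none. This proves the product case.

*Step 6: Several scenes.* Let $\mu^1,\dots,\mu^M$ be the components, and let $\mu$ be their mixture. Define product laws $\tilde\mu^\ell$ by

$$\tilde\mu_k^\ell=\Big(1-\frac1K\Big)\mu_k^\ell+\frac1K\,\mathrm{Unif}(\mathcal X_k).$$

Then $\mu^\ell\le(1-1/K)^{-K}\tilde\mu^\ell\le4\tilde\mu^\ell$. Apply the product case to each $\tilde\mu^\ell$ with error probability $\delta/(8M)$, obtaining sets $\mathcal T_\ell$, and concatenate the embeddings.

For each $\ell$, also append the binary digits of $\lfloor-K\log\tilde\mu_k^\ell(x_k)\rfloor$, an integer between 0 and $K(b+\log K)$. The server recovers the sum of these integers over $k$. It selects the index $\hat\ell(x)$ with the smallest sum and uses the decoder of that component.

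Rounding changes each log-likelihood by less than 1, so

$$\mu(x)\le4\max_\ell\tilde\mu^\ell(x)\le8\tilde\mu^{\hat\ell(x)}(x).$$

Consequently,

$$\Pr_\mu\big[x\notin\mathcal T_{\hat\ell(x)}\big]\le8\sum_\ell\tilde\mu^\ell(\mathcal X_{\mathcal K}\setminus\mathcal T_\ell)\le\delta.\qquad∎$$

### H. Proof of Proposition 1

A group is summarized by the position and sign of its first nonzero entry, or by the absence of one. This gives $c_0\le\log(2K+1)$.

Let the scene $\ell$ be uniform on $\{1,\dots,M\}$. In scene $\ell$, set $x_k=0$ for $k<\ell$, and let the remaining entries be independent uniform signs. By averaging, we may fix the randomness of the scheme. Let $s_k(\cdot)\in\mathbb R^N$ be its encoders.

Let $\xi$ be uniform on $\{\pm1\}^K$, and put $y=\sum_kh_ks_k(\xi_k)+\zeta$. From $y$ and $\xi_1,\dots,\xi_{\ell-1}$, one can form

$$y-\sum_{k<\ell}h_k\big(s_k(\xi_k)-s_k(0)\big).$$

This is the received signal of scene $\ell$, in which $f=\xi_\ell$. The decoder thus estimates $\xi_\ell$, with error probability at most $\delta$ on average over $\ell$. Fano's inequality and the concavity of $H_2$ give

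$$\frac N2\log(1+\Gamma)\ge I(\xi;y)\ge\sum_{\ell=1}^MI(\xi_\ell;y\mid\xi_1,\dots,\xi_{\ell-1})\ge M\big(1-H_2(\delta)\big).\qquad∎$$
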